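# Bounded Degree Spanning Trees to within One of Optimal: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a graph has arbitrary rational edge costs and integer degree bounds $A_v\le B_v$, and that some spanning tree meets all the bounds. Let OPT be the least cost of such a tree. Singh and Lau showed how to find, in polynomial time, a spanning tree $T$ of cost at most OPT with $A_v-1\le d_T(v)\le B_v+1$ at every vertex. We give a short proof of their theorem that treats lower and upper bounds together. It uses no uncrossing, laminar families or tokens. The combinatorial content is one edge exchange between two trees and the fact that the degrees of a graph sum to twice its number of edges.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.2.2 [Graph Theory].

## 1. INTRODUCTION

An instance of the MINIMUM BOUNDED DEGREE SPANNING TREE problem (MBDST) consists of a loopless undirected graph $G=(V,E)$, costs $c\in\mathbb Q^E$ of arbitrary sign, and an integer $B_v$ for each vertex $v$. A spanning tree $T$ is *feasible* if its degree $d_T(v)$ is at most $B_v$ for every $v$, and OPT denotes the least cost of a feasible tree. Deciding whether a feasible tree exists includes the Hamiltonian path problem, so an efficient algorithm must be allowed to exceed the bounds unless P = NP. Goemans conjectured that an excess of one is enough (see [6]), and Singh and Lau proved it.

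**THEOREM 1.1** (Singh and Lau [12]). *Given an MBDST instance that has a feasible tree, one can find in polynomial time a spanning tree $T$ with $c(T)\le\mathrm{OPT}$ and $d_T(v)\le B_v+1$ for all $v$.*

With a second and longer argument they also handled integer lower bounds $A_v$. A tree is now feasible if $A_v\le d_T(v)\le B_v$ for all $v$, and OPT is defined accordingly.

**THEOREM 1.2** (Singh and Lau [12]). *Given an instance with integer lower and upper bounds that has a feasible tree, one can find in polynomial time a spanning tree $T$ with $c(T)\le\mathrm{OPT}$ and $A_v-1\le d_T(v)\le B_v+1$ for all $v$.*

We prove Theorem 1.2 directly, and Theorem 1.1 is the case $A_v=0$. As in [12], the cost of the tree is in fact at most the value of the linear programming relaxation. Outside results are needed only to solve this relaxation in polynomial time.

### 1.1 Techniques

Let $P(G)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors $\chi_T$ of the spanning trees of $G$. Write $\delta(v)$ for the set of edges at $v$, and $x(F)=\sum_{e\in F}x_e$. For a set $W\subseteq V$ of vertices whose bounds are still enforced, the relaxation $\mathrm{LP}(G,A,B,W)$ is

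$$
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x\in P(G),\\
& A_v\le x(\delta(v))\le B_v\qquad\forall v\in W.
\end{aligned}
$$

Our starting point is the warm-up algorithm of [12, Section 3], which exceeds the upper bounds by at most two. It repeatedly solves the relaxation and discards the edges of value zero. It then removes a leaf, or drops the constraint of a vertex with at most three remaining edges. To get from two to one, Singh and Lau pass to a more general problem and a more delicate count.

We show that a small change to the warm-up algorithm is enough. A vertex with at most three edges has degree 1, 2 or 3 in every spanning tree. If one of its constraints is tight, its fractional degree $x(\delta(v))$ is therefore also 1, 2 or 3.

- If the fractional degree is 2, its constraints can be dropped, since every possible outcome is within one of 2.
- If the fractional degree is 1 or 3, it is a minimum or a maximum over $P(G)$. It is then constant on every segment of $P(G)$ with midpoint $x$, so the constraint does nothing to make $x$ an extreme point. We can keep such a constraint without counting it.

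So when no constraint can be dropped, only vertices with four or more edges need to be counted. In a graph without leaves there are too few of them to determine an extreme point.

### 1.2 Related Work

Fürer and Raghavachari [5] obtained an excess of one for graphs without costs. Goemans [6] obtained cost at most OPT with an excess of two. The proofs of Singh and Lau [12] build on Jain's iterative rounding [8]. They uncross the tight constraints into a laminar family and distribute tokens over it by induction, with a further analysis of "special" sets when lower bounds are present.

The simplest earlier proof of Theorem 1.1 that we know is due to Bansal, Khandekar and Nagarajan [1]; see also the books [10, 13]. It has three stages. First, the tight constraints are uncrossed into a laminar basis. Next, each edge gives $x_e$ of a token to the smallest set containing it and $(1-x_e)/2$ to each of its ends. Finally, the case in which no token is left over is excluded by exhibiting a linear dependence. Király, Lau and Singh [9] and Linhares, Olver, Swamy and Zenklusen [11] use this scheme for matroids, with a chain in place of the laminar family. For simultaneous lower and upper bounds, the general theorem of [9] gives a violation of three on graphs.

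In the proof below, an edge exchange replaces the first stage, a degree sum replaces the second, and the third does not arise. Lower bounds need no additional argument.

Several ingredients are borrowed. The leaf step, the threshold of three edges and the degree sum come from [12, Section 3]. Lemma 2.1 is equivalent to the known bound of $|V|-1$ on the number of independent tight subtour constraints, which is proved by uncrossing in [6, 12]. We derive it from symmetric exchange, due for matroids to Brualdi [2]. Applying such exchanges to the trees of a convex combination is familiar from the swap rounding of Chekuri, Vondrák and Zenklusen [3]. In his additive-eight algorithm for matroidal degree constraints, Zenklusen [14] uses the fact that a node of fractional degree one is a leaf in every tree of the minimal face containing $x$. What we have not seen before is that leaving such constraints out of the count turns the warm-up argument into a proof of both theorems.

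### 1.3 Organization

Section 2 proves the one fact about $P(G)$ that the analysis needs. Section 3 gives the algorithm and proves Theorem 1.2. Section 4 discusses the limits of the argument.

## 2. SPANNING TREE POLYHEDRON

For $x\in P(G)$, consider the directions along which $x$ can move both ways:

$$
L(x)=\{z\in\mathbb R^E:\ x+\varepsilon z\in P(G)\text{ and }x-\varepsilon z\in P(G)\text{ for some }\varepsilon>0\}.
$$

By convexity, if some $\varepsilon$ works for $z$, then so does every smaller one. The set $L(x)$ is a linear space: it is closed under scaling, and $x\pm\frac\varepsilon2(z+z')$ is the midpoint of $x\pm\varepsilon z$ and $x\pm\varepsilon z'$.

**LEMMA 2.1.** *If $x\in P(G)$ and $x_e>0$ for all $e\in E$, then $\dim L(x)\ge|E|-|V|+1$.*

**PROOF.** Write $x$ as a convex combination of spanning trees with positive coefficients, and fix one of these trees, $T$. Let $e\in E\setminus T$. Since $x_e>0$, another tree $T'$ of the combination contains $e$. The path in $T$ between the ends of $e$ has an edge $f$ that joins the two components of $T'-e$. Then both $T+e-f$ and $T'-e+f$ are spanning trees.

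Put $z^e=\chi_{\{e\}}-\chi_{\{f\}}$. Replacing $T$ by $T+e-f$ in the combination moves $x$ by a positive multiple of $z^e$. Replacing $T'$ by $T'-e+f$ instead moves it by a negative multiple. Hence $z^e\in L(x)$.

On the coordinates $E\setminus T$, the $|E|-|V|+1$ vectors $z^e$ are distinct unit vectors, so they are linearly independent. ∎

## 3. A ±1 APPROXIMATION ALGORITHM

The algorithm is shown in Figure 1. It is first called with $W=V$.

> **Algorithm** $\mathrm{Tree}(G,A,B,W)$
>
> 1. If $G$ has a single vertex, return $\emptyset$.
> 2. Compute an optimal extreme point $x$ of $\mathrm{LP}(G,A,B,W)$. Delete from $G$ all edges with $x_e=0$.
> 3. If some vertex $v$ has exactly one edge $e=uv$, decrease $A_u$ and $B_u$ by one and return $\{e\}\cup\mathrm{Tree}(G-v,A,B,W\setminus\{v\})$.
> 4. Otherwise choose $v\in W$ with $d_G(v)\le3$ and $x(\delta(v))=2$, and return $\mathrm{Tree}(G,A,B,W\setminus\{v\})$.

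**Figure 1: The ±1 algorithm**

Step 2 takes polynomial time by the equivalence of optimization and separation [7, Chapter 6]. This states that, for rational polytopes defined by inequalities that each have polynomial encoding length, separating a given point and finding an optimal extreme point for a given linear objective reduce to each other in polynomial time. It applies to $P(G)$, as to any 0/1 polytope. A minimum spanning tree algorithm optimizes over $P(G)$, so we can separate over $P(G)$. The degree constraints can be checked one by one, so we can separate, and hence optimize, over the relaxation. (By Edmonds' description of $P(G)$ [4], this is the same relaxation as in [12], but we do not use that description.)

After the deletions in Step 2, $x$ is still an extreme point. It is feasible because the trees in a convex combination for $x$ avoid the deleted edges. It is extreme because the new feasible region, padded with zeros, lies inside the old one. In particular $G$ stays connected, so if Step 3 does not apply, all its degrees are at least two. The next lemma, proved in Section 3.1, then supplies the vertex required in Step 4.

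**LEMMA 3.1.** *Let $x$ be an extreme point of $\mathrm{LP}(G,A,B,W)$, where the bounds are integers. Suppose that $x_e>0$ for every edge and $d_G(v)\ge2$ for every vertex. Then some $v\in W$ has $d_G(v)\le3$ and $x(\delta(v))=2$.*

We first deduce the guarantee from the lemma.

**THEOREM 3.2.** *Suppose that the bounds are integers and $\mathrm{LP}(G,A,B,W)$ is feasible. Then the algorithm returns a spanning tree $T$ of $G$ whose cost is at most the optimal value of this program, and $A_v-1\le d_T(v)\le B_v+1$ for all $v\in W$.*

**PROOF.** We use induction on $|V|+|W|$. If $|V|=1$, the empty tree is the only point of $P(G)$, so it is feasible and optimal. Otherwise let $x$ and $G$ be as at the end of Step 2.

Suppose that Step 3 applies. The spanning trees of $G$ are exactly those of $G-v$ with $e$ added. Hence $x_e=1$, and the remaining coordinates of $x$ form a feasible solution for the recursive call. By induction, that call returns a spanning tree of $G-v$ of cost at most $c\cdot x-c_e$. Adding $e$ gives a spanning tree $T$ of cost at most $c\cdot x$. The degree of $u$ rises by one, which matches the shift in its bounds. The vertex $v$ has $d_T(v)=1=x(\delta(v))$, so it meets its bounds if it is in $W$. No other degree changes.

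Suppose that Step 4 applies. Then $x$ is feasible for the recursive call. By induction, that call returns a spanning tree $T$ of $G$ with $c(T)\le c\cdot x$ and with the required degrees on $W\setminus\{v\}$. At $v$ we have $A_v\le x(\delta(v))=2\le B_v$, and so

$$
A_v-1\le1\le d_T(v)\le3\le B_v+1.\qquad∎
$$

A feasible tree is a solution of $\mathrm{LP}(G,A,B,V)$, so the value of this program is at most OPT. Each recursive call decreases $|V|+|W|$, so at most $2|V|$ linear programs are solved. Thus Theorem 3.2 implies Theorems 1.2 and 1.1.

### 3.1 A counting argument

**PROOF OF LEMMA 3.1.** Let $D$ be the set of vertices of degree at least four. All other vertices have degree at least two, so $2|E|\ge2|V|+2|D|$. By Lemma 2.1,

$$
\dim L(x)\ \ge\ |E|-|V|+1\ >\ |D|.
$$

Hence there is a nonzero $z\in L(x)$ with $z(\delta(v))=0$ for all $v\in D$.

For all small $\varepsilon>0$, both points $x\pm\varepsilon z$ lie in $P(G)$. They cannot both satisfy the degree constraints, since $x$ is extreme. So some $v\in W$ has

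$$
x(\delta(v))\in\{A_v,B_v\}\qquad\text{and}\qquad z(\delta(v))\ne0.
$$

Then $v\notin D$, that is, $d_G(v)\le3$. Every spanning tree has between one and three edges at $v$, so both numbers $x(\delta(v))\pm\varepsilon z(\delta(v))$ lie in $[1,3]$. Thus $x(\delta(v))$ is an integer strictly between 1 and 3, and it equals 2. ∎

This completes the proof of Theorems 1.1 and 1.2.

**REMARK 3.3.** For upper bounds alone, the usual textbook algorithm has no leaf step. It only deletes edges of value zero and drops the constraint of a vertex with $d_G(v)\le B_v+1$. Lemma 3.1 also shows that such a vertex exists in $W$ whenever the support $G$ is not a tree. For the analysis only, remove leaves as in Step 3 until a graph $H$ of minimum degree at least two remains. Each removal deletes an edge of value one and is an affine bijection between feasible regions, so $x$ stays extreme. The lemma gives $v\in W$ with $d_H(v)\le x(\delta_H(v))+1$. Restoring the removed edges gives $d_G(v)\le x(\delta_G(v))+1\le B_v+1$.

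## 4. CONCLUDING REMARKS AND OPEN QUESTIONS

The count in Section 3.1 relies on the constrained edge sets being the stars of the graph that is to be spanned. This is why every tree uses at least one edge from each set, and why the degree sum can be compared with $|E|-|V|+1$. The argument therefore does not recover the results of [1, 9] for arbitrary edge sets and general matroids.

The proof needs only single exchanges between trees, yet the algorithm still solves linear programs. It would be interesting to know whether these exchanges lead to a fast combinatorial algorithm with the same guarantee, in the spirit of the algorithm of [5] for graphs without costs.
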